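\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}

\allowdisplaybreaks[4]

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{Optimal Rates for Distributionally Outlier-Robust\\ Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An unbalanced Wasserstein penalty lets federated learning account for heterogeneous clients, distribution shifts and outliers in one objective. Wang et al.\ showed that this objective can be minimized to error $\mathcal{O}(T^{-1/2}+\epsilon)$ in $T$ rounds, where $\epsilon$ is the accuracy of an inner maximization. Their constant is linear in the number of clients $N$ and exponential in the size of the loss. We give an algorithm with $K$ local steps per round whose error is $\mathcal{O}(1/T+\sqrt{\kappa\log N/(KT)}+\epsilon^2)$, up to a lower-order term. Here $\kappa$ is a truncated second moment of the worst-case reweighting of the data, and no exponential factor is hidden. The guarantee holds with high probability, for unbounded and nonsmooth convex losses, and for weights without a finite variance. We then prove that, for every tail profile of the weights and all large sample budgets, each of the three terms is optimal up to an absolute constant. The statistical lower bound applies to all sampling algorithms, and the communication lower bound to zero-respecting ones.
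\end{abstract}

\end{frontmatter}

\section{Introduction}

In federated learning (FL), clients train a common model while their data stay local \cite{mcmahan}. The local distributions differ from each other, drift after training, and contain corrupted records. Distributionally robust optimization (DRO) guards against the first two effects by training against an adversary who perturbs the data. Wang et al.\ \cite{source} account for all three. Their adversary picks a mixture of the clients and then perturbs it at a price given by the unbalanced Wasserstein (UW) distance of \cite{uot}.

The main theorem of \cite{source} states that their algorithm, DOR-FL, has expected error $\mathcal{O}(T^{-1/2}+\epsilon)$ after $T$ rounds when each inner maximization is solved to distance $\epsilon$. DOR-FL communicates after every sample, and its bound grows linearly with the number of clients $N$. The bound is also exponential in $B_1/\tau$, where $B_1$ bounds the loss and $\tau$ is the price of reweighting the data. This factor is present even when there is no sampling noise. No lower bound is given, so it is unclear which of these costs belong to the problem.

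In this paper, we determine the optimal rate. We design an algorithm with $K$ local steps per round whose error, for $KT\ge\kappa\log^2(4N)$, is at most an absolute constant times
\begin{align*}
\frac{D}{T}+\big(D+\tau\sqrt{\log 4N}\big)\sqrt{\frac{\kappa}{KT}}+L_\xi\epsilon^2 .
\end{align*}
Here $D$ is the Lipschitz constant times the diameter, $L_\xi$ is the smoothness of the inner problem, and $\kappa$ is a truncated second moment of the adversary's weights. With $K=1$, the bound improves on \cite{source} in $N$, in $\epsilon$ and in the exponential factor. With $K$ of order $\kappa T$, the rate in the number of rounds becomes $1/T$ at no loss in sample efficiency. We prove a matching lower bound for each term. The statistical one holds for every tail profile of the weights, including those for which the rate $(KT)^{-1/2}$ is unattainable.

The nearest line of research is distributionally robust FL. Agnostic FL \cite{mohri} has rate $\mathcal{O}(T^{-1/2})$. With local steps and client sampling, \cite{deng} obtains $\mathcal{O}(M^{-3/8})$ after $M$ iterations, and \cite{liu} obtains $\mathcal{O}(M^{-3/8}+\epsilon)$ for mixtures of Wasserstein balls. Softmax client weights are analyzed in \cite{luo}. In these works each client objective is a plain expectation. Lan and Zhang \cite{lanzhang} prove the optimal rate $1/T$ for deterministic, structured nonsmooth risk-averse problems with exact local proximal maps, and our server step adapts theirs. Our local steps follow the idea of communication sliding \cite{sliding}, which was developed for sums of expectations.

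Our work also builds on stochastic optimization of the entropic risk. Mini-batch and multilevel estimators for DRO are studied in \cite{levy}. Gladin et al.\ \cite{gladin} introduced a softplus surrogate for the exponential, and we use a variant of it. Wei et al.\ \cite{wei} and Iashchinskaia and Gladin \cite{iash} obtain $\mathcal{O}(M^{-1/2})$ rates and bring out the role of the second moment of the weights; \cite{iash} does so through the smoothness of the softplus. These are centralized results for sums of entropic risks. We treat a maximum, which requires controlling all $N$ risks simultaneously, and we do so with few rounds and no second moment. The analysis uses exponential supermartingales of the kind found in robust mean estimation \cite{catoni,betting}, entropic client weights \cite{njls}, and truncation as in importance sampling \cite{cd}. Methods that sweep through a finite dataset \cite{carmon} have costs that grow with its size, and they lie outside our sampling model.

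Section~\ref{sec:problem} recalls the problem and the known guarantee. Section~\ref{sec:reform} introduces a surrogate loss and its two key properties. Section~\ref{sec:alg} contains the algorithm, the convergence theorem and the lower bounds. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} lists open questions.

\section{Problem Statement}\label{sec:problem}

\subsection{Outlier-Robust Federated Learning}

Client $i\in\{1,\dots,N\}$ can draw independent samples from a distribution $\hat\PP_i$ on a closed convex set $\Xi$. For $\lambda$ in the simplex $\Lambda$, let $\hat\PP_\lambda=\sum_i\lambda_i\hat\PP_i$. Given a transport cost $c\ge0$ with $c(\zeta,\zeta)=0$ and its Wasserstein distance $\mathrm W$, the UW distance is
\begin{align*}
\mathrm{UW}(\PP\|\hat\PP)=\inf_{\bar\PP}\big\{\mathrm W(\PP,\bar\PP)+\beta\,\mathrm{D_{KL}}(\bar\PP\|\hat\PP)\big\}.
\end{align*}
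Let $L(\theta,\xi)$ be the training loss minus an outlier score. The problem posed in \cite{source} is to minimize
\begin{align*}
F(\theta)=\max_{\lambda\in\Lambda}\sup_{\PP}\big\{\EE_{\PP}[L(\theta,\xi)]-\rho\,\mathrm{UW}(\PP\|\hat\PP_\lambda)\big\}
\end{align*}
over $\theta\in\Theta$. Put $\tau=\rho\beta$ and
\begin{align*}
f(\theta,\zeta)=\sup_{\xi\in\Xi}\{L(\theta,\xi)-\rho c(\xi,\zeta)\}.
\end{align*}
By the duality in \cite[Thm.~2]{uot}, as used in \cite[Prop.~1]{source}, the supremum over $\PP$ equals $\tau\log\EE_{\hat\PP_\lambda}e^{f(\theta,\zeta)/\tau}$. Hence
\begin{align}\label{eq:F}
F=\max_iF_i,\quad F_i(\theta)=\tau\log\EE_{\zeta\sim\hat\PP_i}\big[e^{f(\theta,\zeta)/\tau}\big].
\end{align}
We work with \eqref{eq:F} from now on. Let $\theta^*$ be a minimizer and $F^*=F(\theta^*)$.

Theorem~1 of \cite{source} concerns $H=e^{F/\tau}$. It assumes that $L$ is convex in $\theta$ and concave in $\xi$, that $\Theta$ has diameter at most $D_\theta$, and that $|L|\le B_1$ and $\|\nabla_\theta L\|\le B_2$. It further assumes that, as functions of $\xi$, $c$ is strongly convex, $\nabla_\theta L$ is $L_{\theta\xi}$-Lipschitz and $L-\rho c$ is $L_\xi$-smooth. We call these the \emph{original assumptions}. For the prescribed step sizes, the bound in its proof contains $e^{2B_1/\tau}$. If the step sizes are optimized, the bound on $\EE H(\bar\theta)-H(\theta^*)$ is of order
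\begin{align}\label{eq:old}
\frac{e^{B_1/\tau}}{\tau}\Big(\frac{D+\tau N}{\sqrt T}+D_\theta L_{\theta\xi}\epsilon+\Big(\frac D\tau+N\Big)L_\xi\epsilon^2\Big),
\end{align}
where $D=B_2D_\theta$. In what follows we rescale $\theta$ so that $B_2=1$, and $D$ then bounds the diameter.

\subsection{Inexact Inner Maximization}

An \emph{$\omega$-oracle} answers a query $(\theta,\zeta)$ with a pair $(v,g)$ such that $\|g\|\le1$ and, for all $\theta'\in\Theta$,
\begin{align}\label{eq:oracle}
v\ge f(\theta,\zeta)-\omega,\quad f(\theta',\zeta)\ge v+\ip{g}{\theta'-\theta}.
\end{align}
The answer may depend on the query and on the past in any way. The approximate maximizers used in \cite{source} provide such an oracle with $\omega$ quadratic in $\epsilon$. This standard fact, like all other statements below, is proved in the Appendix.

\begin{lemma}\label{lem:oracle}
Let the original assumptions hold, and let $z\in\Xi$ be within distance $\epsilon$ of the maximizer of $\phi=L(\theta,\cdot)-\rho c(\cdot,\zeta)$. Put $z^+=\mathrm{Proj}_\Xi(z+\nabla\phi(z)/L_\xi)$. Then $v=\phi(z^+)$ and $g=\nabla_\theta L(\theta,z^+)$ satisfy \eqref{eq:oracle} with $\omega=L_\xi\epsilon^2/2$.
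\end{lemma}

\section{Tractable Reformulation}\label{sec:reform}

The certainty-equivalent form of the entropic risk \cite{bental} gives
\begin{align*}
F(\theta)=\min_{\nu\in\mathbb R}\max_i\Big\{\nu+\tau\,\EE_{\hat\PP_i}\big[e^{(f(\theta,\zeta)-\nu)/\tau}-1\big]\Big\}.
\end{align*}
One level $\nu$ thus serves all clients. The stochastic gradients of this expression can still be exponentially large. In the spirit of \cite{gladin}, we therefore replace $e^u-1$ by
\begin{align}\label{eq:phi}
\varphi(u)=\frac1a\log(1-a+ae^u),\quad 0<a<1.
\end{align}
This function satisfies $0<\varphi'<1/a$ and $0<\varphi''=\varphi'(1-a\varphi')\le1/(4a)$. Moreover, $e^{a\varphi(u)}$ is affine in $e^u$. The surrogate therefore has an exponential moment at rate $a$ as soon as $e^u$ has a mean, and our server will update the client weights at exactly this rate.

The next two propositions concern a random variable $W>0$ and a number $\kappa\ge1$ such that
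\begin{align}\label{eq:W}
\EE W=1,\quad \EE\big[W\min\{W,\tfrac1a\}\big]\le\kappa,\quad a\kappa\le\tfrac1{16}.
\end{align}
The first controls every tangent of $\varphi$, even after the squared slope is added to it.

\begin{proposition}\label{prop:upper}
Assume \eqref{eq:W}. Let $b>0$ and $\mu_0=(b/a-1)_+$. For any random variables $u$ and $u^*$ with $u^*\le\log W-\mu_0$, and $s=\varphi'(u)$,
\begin{align*}
\EE\exp\big(a[\varphi(u)+s(u^*-u)+bs^2]\big)\le e^{7ab\kappa}.
\end{align*}
\end{proposition}

Since $u$ is arbitrary, we will never need to bound the variance of the gradients along the trajectory. The second proposition shows that the surrogate is unlikely to underestimate the risk, even at a poorly chosen level.

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:W} and let $\mu\in\mathbb R$. There are functions $U_1,U_2$ of $(\mu,W)$ such that
\begin{align*}
\mu-\varphi(\mu+\log W)\le U_1+(\mu-1)_+U_2,
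\end{align*}
$\EE e^{aU_1}\le e^{9a^2\kappa}$, and $\EE e^{bU_2}\le1$ for $0\le b\le1/(5\kappa)$.
\end{proposition}

\section{Algorithm}\label{sec:alg}

\subsection{Algorithm Design}

\begin{algorithm}[t]
\caption{Outlier-Robust FL with Local Affine Models}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\theta_0\in\Theta$, $T$, $K$, parameters $a$, $\eta$, $n_0$
\STATE Clients estimate $F_i(\theta_0)$; server forms $\nu_0$ and broadcasts $x_0=(\theta_0,\nu_0)$
\STATE Set $\lambda_{i,1}=1/N$ and $m_{i,0}=0$ for all $i$
\FOR{$t=1,\dots,T$}
\FOR{client $i=1,\dots,N$}
\STATE Run $K$ local steps \eqref{eq:local}--\eqref{eq:grad}
\STATE Send the affine function $A_{i,t}$ in \eqref{eq:A}
\ENDFOR
\STATE Server computes $x_t$, $\lambda_{t+1}$ by \eqref{eq:x}--\eqref{eq:lambda} and broadcasts $x_t=(\theta_t,\nu_t)$
\STATE Each client updates $m_{i,t}$ by \eqref{eq:memory}
\ENDFOR
\STATE Return $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$
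\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} updates the pair $x=(\theta,\nu)$. Its parameters are the number $a$ in \eqref{eq:phi}, a step size $\eta$ and a block size $n_0$. We write
\begin{align*}
M=KT,\qquad \sigma=\frac1{\eta K},\qquad \gamma=\frac{aK}\tau .
\end{align*}
A preliminary round locates the level by a median of means \cite{ny}. Each client draws $\lfloor M/n_0\rfloor$ blocks of $n_0$ samples and queries the oracle at $\theta_0$. It computes $\tau\log(n_0^{-1}\sum e^{v/\tau})$ for each block and reports the median, or zero if there is no block. The largest report is $\nu_0$, and all later iterates lie in
\begin{align*}
X=\Theta\times[\nu_0-3D,\nu_0+3D].
\end{align*}
In round $t$, client $i$ starts from $y_0=x_{t-1}$ and $G_0=0$. We omit the indices $i,t$ on local quantities. For $k=1,\dots,K$, the client computes
\begin{align}\label{eq:local}
y_k=\mathrm{Proj}_X\frac{Ky_{k-1}+2x_{t-1}-m_{i,t-1}-G_{k-1}/\sigma}{K+2}.
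\end{align}
Writing $y_k=(\theta,\nu)$, it draws a fresh $\zeta\sim\hat\PP_i$ and obtains the answer $(v,g)$ at $(\theta,\zeta)$. With $u=(v-\nu)/\tau$ and $s=\varphi'(u)$, the surrogate value and gradient are
\begin{align}\label{eq:grad}
\psi_k=\nu+\tau\varphi(u),\qquad G_k=(sg,\,1-s).
\end{align}
The client then uploads the affine function
\begin{align}\label{eq:A}
A_{i,t}(x)=\frac1K\sum_{k=1}^K\Big[\psi_k+\ip{G_k}{x-y_k}+\frac\eta2\|G_k\|^2\Big].
\end{align}
This message has one more scalar than a message of DOR-FL. The server forms
\begin{align*}
S_t(x)=\frac1\gamma\log\sum_i\lambda_{i,t}e^{\gamma A_{i,t}(x)}
\end{align*}
and sets
\begin{align}
x_t&=\mathop{\rm argmin}_{x\in X}\Big\{S_t(x)+\frac{5\sigma}2\|x-x_{t-1}\|^2\Big\},\label{eq:x}\\
\lambda_{i,t+1}&=\lambda_{i,t}\,e^{\gamma(A_{i,t}(x_t)-S_t(x_t))}.\label{eq:lambda}
\end{align}
Problem \eqref{eq:x} costs more than a projection, but it is smooth and strongly convex and needs neither data nor communication. We assume that it is solved exactly. Finally, with $\bar y=\frac1K\sum_{k=1}^Ky_k$, each client records its drift:
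\begin{align}\label{eq:memory}
m_{i,t}=m_{i,t-1}+\bar y-x_t .
\end{align}
In total there are $T+1$ rounds, and each client uses at most $2M$ samples and oracle calls.

\subsection{Convergence Analysis}

At the model $\theta$, the worst-case reweighting of $\hat\PP_i$ has density
\begin{align*}
W_i(\theta)=e^{(f(\theta,\zeta)-F_i(\theta))/\tau},\qquad \zeta\sim\hat\PP_i .
\end{align*}
We describe its tail by a \emph{profile}. This is a nonincreasing function $\chi:(0,1]\to[1,\infty)$ such that $b\chi(b)$ is nondecreasing and tends to $0$ as $b\to0$. The two monotonicity conditions make $\chi$ continuous.

\begin{assumption}\label{as:convex}
$\Theta$ is convex and compact with diameter at most $D$, and $f(\cdot,\zeta)$ is convex and $1$-Lipschitz for every $\zeta$.
\end{assumption}

\begin{assumption}\label{as:oracle}
Each client has an $\omega$-oracle for $f$.
\end{assumption}

\begin{assumption}\label{as:tail}
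Each $F_i$ is finite, and a profile $\chi$ is known such that, for all $i$, $\theta\in\Theta$ and $b\in(0,1]$,
\begin{align*}
\EE\big[W_i(\theta)\min\{W_i(\theta),1/b\}\big]\le\chi(b).
\end{align*}
\end{assumption}

The original assumptions imply all three, with $\omega=L_\xi\epsilon^2/2$ and $\chi\equiv e^{2B_1/\tau}$. Any bound on $\EE W_i(\theta)^2$ is a constant profile. In general, a profile exists exactly when the weights are uniformly integrable. The distributions $\hat\PP_i$ need not have finite support.

Fix $p\in(0,1]$ and put $\ell=\log(4N/p)$. We choose $a$, together with $\kappa$ and $\delta$, so that
\begin{align}\label{eq:tuning}
\begin{gathered}
\kappa=\chi(a),\qquad \delta=(D+\tau\sqrt\ell)\sqrt{\kappa/M},\\
a\kappa=\min\{1/16,\ \delta/\tau\}.
\end{gathered}
\end{align}
A solution exists because $\max\{16a\kappa,a\kappa\tau/\delta\}$ is continuous in $a$, vanishes as $a\to0$, and is at least $16$ at $a=1$. For a constant profile, \eqref{eq:tuning} is an explicit formula. Our main result is the following.

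\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:convex}--\ref{as:tail} hold and $K,T\ge1$. Choose $a$ by \eqref{eq:tuning}, $\eta=D/\max\{K,\sqrt{\kappa M}\}$ and $n_0=\lceil144\kappa(1+\tau/D)^2\rceil$. Then, for an absolute constant $C$, the output of Algorithm~\ref{alg:main} satisfies
\begin{align*}
&F(\bar\theta)-F^*\\
&\quad\le\omega+C\Big(\frac DT+(D+\tau\sqrt\ell)\sqrt{\frac\kappa{KT}}+\frac{\kappa D\ell}{KT}\Big),
\end{align*}
both in expectation and with probability at least $1-p$.
\end{theorem}

For the bound in expectation one takes $p=1$. The last term is dominated by the preceding one when $KT\ge\kappa\ell^2$. The term $D/T$ involves none of $N$, $\tau$ and $\kappa$. Thus any accuracy $\omega+\Delta$ is reached in $\mathcal{O}(1+D/\Delta)$ rounds, and heavy tails cost only local work.

Theorem~\ref{thm:upper} bounds the robust objective $F$ itself. It also improves \eqref{eq:old} in the metric of \cite{source}, without any information on the tails.

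\begin{corollary}\label{cor:H}
Let the original assumptions hold, with inner solutions accurate to distance $\epsilon$, and let $KT\ge\log^2(4N)$. Run Algorithm~\ref{alg:main} on the loss $\tau\log(e^{f/\tau}+e^{B_1/\tau})$ with $\chi\equiv2$ and $p=1$. Then $\EE H(\bar\theta)-H(\theta^*)$ is at most an absolute constant times
\begin{align*}
\frac{e^{B_1/\tau}}\tau\Big(\frac DT+\frac{D+\tau\sqrt{\log4N}}{\sqrt{KT}}+L_\xi\epsilon^2\Big).
\end{align*}
\end{corollary}

\subsection{Lower Bounds}

We consider randomized algorithms that access each $\hat\PP_i$ only through at most $M$ independent samples. A lower bound on rounds needs a further restriction, since a real-valued message can encode a whole dataset. We use a restriction of the type adopted in \cite{arjevani,lanzhang}.

Suppose that $\Theta$ is a ball centered at the origin. Call a coordinate \emph{visible} to a client if it was nonzero in a vector $g$ returned earlier to that client, or returned to any client in an earlier round. An algorithm is \emph{zero-respecting} if, on such domains, its queries are supported on visible coordinates and its output is supported on coordinates visible to some client. Algorithm~\ref{alg:main} with $\theta_0=0$ is zero-respecting. Indeed, projection onto the ball is a rescaling, and setting an unseen coordinate to zero improves the objective in \eqref{eq:x}.

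\begin{theorem}\label{thm:lower}
Fix $D,\rho,\beta>0$, $\omega\ge0$, $N\ge2$ and a profile $\chi\ge2$. Define $\delta$ by \eqref{eq:tuning} with $\ell=\log(4N)$. There is an absolute constant $c_0>0$ such that the worst-case value of $\EE F(\bar\theta)-F^*$ is at least
\begin{enumerate}
\item[(i)] $c_0\min\{D,\delta\}$ if $\delta\le\tau/16$, for every algorithm, even one that knows $L$ and has unlimited computation and communication;
\item[(ii)] $c_0\min\{D,\omega\}$, for every algorithm that learns about $L$ only through the $\omega$-oracle;
\item[(iii)] $c_0D/T$ if $\omega>0$, for every zero-respecting algorithm with $T$ rounds.
\end{enumerate}
The worst case is over instances of any dimension, with finite datasets and quadratic cost $c$, that satisfy both Assumptions~\ref{as:convex}--\ref{as:tail} and the original assumptions.
\end{theorem}

As $M\to\infty$, \eqref{eq:tuning} forces $a\to0$ and hence $\delta=\tau a\chi(a)\to0$. The conditions $\delta\le\tau/16$ and $M\ge\kappa\ell^2$ therefore hold for all large $M$. Under them, the optimal error of algorithms subject to both restrictions (ii) and (iii) is
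\begin{align*}
\min\{D,\ D/T+\delta+\omega\}
\end{align*}
up to an absolute constant, and Algorithm~\ref{alg:main} attains it.

\section{Examples}\label{sec:examples}

We illustrate the bounds analytically and report no numerical experiments.

\subsection{Weights with a Second Moment}

If each $\hat\PP_i$ is uniform on at most $n$ points, then $W_i(\theta)\le n$. We may take $\kappa=n$, and the bound is polynomial however large $B_1/\tau$ is.

The exponential factor in \cite{source} is not merely an artifact of the proof. Let $N=1$, $\Theta=[0,1]$ and $L(\theta,\xi)=\theta-2$, and start at $\theta=1$. With its step size $T^{-1/2}$, DOR-FL moves by at most $e^{-1/\tau}/(\tau\sqrt T)$ per round. Its error in $F$ is therefore at least $1/2$ whenever $T\le\tau^2e^{2/\tau}/4$. Here $\kappa=1$, and Theorem~\ref{thm:upper} with $K=1$ and $\omega=0$ gives $\mathcal{O}(T^{-1/2})$ uniformly in $\tau\le1$.

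\subsection{Heavy-Tailed Weights}

Suppose that $\EE W_i(\theta)^q\le\kappa_q$ for some $q\in(1,2]$. Then $\chi(b)=\kappa_qb^{q-2}$ is a profile. With $V=(D/\tau+\sqrt\ell)^2$, \eqref{eq:tuning} gives
\begin{align*}
\delta=\tau\,\kappa_q^{1/q}\,(V/M)^{1-1/q}
\end{align*}
whenever this value is at most $\tau/16$. For $\kappa_q\ge2$ and $N\ge2$, Theorem~\ref{thm:lower} shows that this rate is optimal for the profile.

Truncation helps even when the variance is finite. If $f(\theta,\zeta)/\tau$ is Gaussian with standard deviation at most $s$, where $s\ge1$, we may take $\kappa_q=e^{q(q-1)s^2/2}$. Accuracy $\delta$ then corresponds to $M=Ve^{qs^2/2}(\tau/\delta)^{q/(q-1)}$ samples. For fixed $\delta/\tau$, the second moment gives $M$ of order $Ve^{s^2}$. The choice $q=1+1/s$ gives $Ve^{s^2/2+\mathcal{O}(s)}$.

\section{Conclusion}\label{sec:conclusion}

We obtained a convergence guarantee for outlier-robust FL that is optimal simultaneously in rounds, in samples per client and in the inner error. Its statistical term is governed by a truncated second moment of the worst-case weights, and not by the magnitude of the loss.

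Several questions remain. Our algorithm needs a known profile and the participation of all clients. The statistical lower bound does not cover the coarse regime $\delta>\tau/16$, and we do not know whether the lower-order term in Theorem~\ref{thm:upper} is needed.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:oracle}}

Let $z^*$ maximize $\phi$. The point $z^+$ maximizes
$Q(\xi)=\phi(z)+\ip{\nabla\phi(z)}{\xi-z}-\frac{L_\xi}2\|\xi-z\|^2$
over $\Xi$. Smoothness and concavity give
\begin{align*}
\phi(z^+)\ge Q(z^+)\ge Q(z^*)\ge\phi(z^*)-L_\xi\epsilon^2/2 .
\end{align*}
By convexity in $\theta$, we also have
$f(\theta',\zeta)\ge L(\theta',z^+)-\rho c(z^+,\zeta)\ge v+\ip g{\theta'-\theta}$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:upper}}

We first record an estimate used in both propositions. Let $w=c_1W$ for a constant $c_1>0$, and let $Y=1-a+aw$. Since $a\le1/16$, we have $Y\ge\frac{15}{16}\max\{1,aw\}$. Hence
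\begin{align}\label{eq:basic}
\EE\frac{w^2}Y\le\frac{16}{15}\EE\big[w\min\{w,\tfrac1a\}\big]\le\frac{16}{15}\max\{1,c_1^2\}\kappa .
\end{align}
Now take $c_1=1$, $u^\circ=\log W$ and $s^\circ=\varphi'(u^\circ)=W/Y$. Put $b'=b-a\mu_0=\min\{a,b\}$. Because $0<s<1/a$, we have $-\mu_0s\le-a\mu_0s^2$, so
\begin{align*}
s(u^*-u)+bs^2\le s(u^\circ-u)+b's^2 .
\end{align*}
Since $\varphi$ is convex and $1/(4a)$-smooth,
\begin{align*}
\varphi(u)+s(u^\circ-u)\le\varphi(u^\circ)-2a(s-s^\circ)^2 .
\end{align*}
Also $b's^2\le2a(s-s^\circ)^2+2b'(s^\circ)^2$. The exponent in the proposition is therefore at most $\log Y+z$, where $z=2ab'W^2/Y^2\in[0,2]$. On this interval $e^z\le1+3.2z$. Using $\EE Y=1$ and \eqref{eq:basic}, we obtain
\begin{align*}
\EE[Ye^z]\le1+6.4\,ab\,\EE[W^2/Y]\le1+7ab\kappa ,
\end{align*}
which is at most $e^{7ab\kappa}$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:lower}}

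Let $\mu'=\min\{\mu,1\}$ and define
\begin{align*}
U_1=\mu'-\varphi(\mu'+\log W),\quad U_2=1-\varphi'(1+\log W).
\end{align*}
The asserted inequality is an identity for $\mu\le1$. For $\mu>1$ it is the tangent inequality for $\varphi$ at $1+\log W$.

For $U_1$, take $w=e^{\mu'}W$ and $Y=1-a+aw$. Then $e^{aU_1}=e^{a\mu'}/Y$ and
\begin{align*}
1/Y=1-a(w-1)+a^2(w-1)^2/Y .
\end{align*}
We have $\EE[w-1]=e^{\mu'}-1\ge\mu'$. By \eqref{eq:basic} and $(w-1)^2\le w^2+1$, we also have $\EE[(w-1)^2/Y]\le\frac{16}{15}(e^2\kappa+1)\le9\kappa$. Thus
\begin{align*}
\EE e^{aU_1}\le e^{a\mu'}(1-a\mu'+9a^2\kappa)\le e^{9a^2\kappa}.
\end{align*}
For $U_2$, take $w=eW$, so that $Q=1-U_2=w/Y>0$. Since $Q\ge w-aw^2/Y$, \eqref{eq:basic} gives $\EE Q\ge e-e^2/15\ge2$. It also gives $\EE Q^2\le(16/15)^2e^2\kappa\le9\kappa$. For $0\le b\le1/(5\kappa)$, it follows that
\begin{align*}
\EE e^{-bQ}\le1-2b+\tfrac92b^2\kappa\le1-b\le e^{-b},
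\end{align*}
that is, $\EE e^{bU_2}\le1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\alpha=\sqrt{\kappa/M}$ and $\Err=D/T+\delta+D\alpha^2\ell$. We prove the theorem with $C=10^4$. Every point of $\Theta$ has error at most $D$, so we may assume
\begin{align}\label{eq:regime}
\omega\le D,\qquad \Err\le10^{-4}D .
\end{align}
In particular, $\alpha\sqrt\ell\le10^{-2}$. Each $W_i(\theta)$ satisfies \eqref{eq:W}. Put $\mu_0=(\eta/(a\tau)-1)_+$. The choice of parameters gives
\begin{align}\label{eq:params}
\begin{gathered}
\eta\kappa\le\delta,\quad \tau a\kappa\le\delta,\quad \tau\mu_0\le16\delta,\quad \eta K\le D,\\
\frac{D^2}{\eta M}\le\frac DT+\delta,\qquad \frac{\tau\ell}{aM}\le\delta .
\end{gathered}
\end{align}
For the third inequality, note that $\mu_0=0$ if $a\kappa=\delta/\tau$, and that otherwise $\tau\mu_0\le\eta/a=16\eta\kappa$. For the last, note that $\tau\ell/(aM)=\max\{16\tau\ell\alpha^2,\tau^2\ell\alpha^2/\delta\}$ and $\tau\alpha\sqrt\ell\le\delta$. The others are immediate.

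\emph{Step 1: the initial level.}
Let $\bar W$ be the average of $W_i(\theta_0)$ over one block, and let $\varrho=D/(D+\tau)$. Split each weight according to whether it exceeds $1/a$. The small part has second moment at most $\kappa$, and the large part has mean at most $a\kappa$. Moreover, $a\kappa/\varrho\le1/16+\delta/D\le1/12$. Hence
\begin{align*}
\EE|\bar W-1|\le\sqrt{\kappa/n_0}+2a\kappa\le\varrho/4 .
\end{align*}
With probability at least $3/4$, therefore, $|\bar W-1|\le\varrho$. This implies $|\tau\log\bar W|\le D$, and by \eqref{eq:oracle} the block statistic then lies in $[F_i(\theta_0)-D-\omega,F_i(\theta_0)+D]$. By Hoeffding's inequality and a union bound,
\begin{align}\label{eq:init}
F(\theta_0)-2D\le\nu_0\le F(\theta_0)+D
\end{align}
fails with probability at most $Ne^{-\lfloor J\rfloor/8}$, where $J=M/n_0$.

We have $1/J\le145\alpha^2(1+\tau/D)^2$. Together with \eqref{eq:regime} and $\ell>1$, this gives $\ell/J\le145(10^{-2}+10^{-4})^2\le1/16$ and $1/J\le145(\delta/D)^2\le\Err/(2D)$. Since $N=pe^\ell/4$, the failure probability is at most
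\begin{align}\label{eq:fail}
\frac p4e^{1/8-J/16}\le\min\Big\{\frac p4,\frac2J\Big\}\le\min\Big\{\frac p4,\frac\Err D\Big\}.
\end{align}
Until the last step, we condition on a preliminary round for which \eqref{eq:init} holds. Put $\nu^*=F^*+\tau\mu_0$ and $x^*=(\theta^*,\nu^*)$. We have $|F^*-\nu_0|\le2D$ and $\tau\mu_0\le D$. Thus $x^*\in X$ and, for all $i$ and $(\theta,\nu)\in X$,
\begin{align}\label{eq:range}
\|x^*-x_0\|^2\le10D^2,\qquad F_i(\theta)-\nu\le6D .
\end{align}

\emph{Step 2: one client in one round.}
Fix $i,t$ and let $r(y)=\sigma\ip{m_{i,t-1}}y+\sigma\|y-x_{t-1}\|^2$. The point \eqref{eq:local} minimizes
\begin{align*}
\ip{G_{k-1}}y+r(y)+\|y-y_{k-1}\|^2/(2\eta)
\end{align*}
over $X$. Write $d_k=\|y_k-x_t\|^2$. Strong convexity gives
\begin{align*}
&\ip{G_{k-1}}{y_k-x_t}+r(y_k)-r(x_t)\\
&\qquad\le\big(d_{k-1}-d_k-\|y_k-y_{k-1}\|^2\big)/(2\eta).
\end{align*}
By Young's inequality,
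\begin{align*}
&\ip{G_{k-1}}{y_{k-1}-x_t}-\tfrac\eta2\|G_{k-1}\|^2+r(y_k)-r(x_t)\\
&\qquad\le(d_{k-1}-d_k)/(2\eta).
\end{align*}
Sum over $k=1,\dots,K$, recall that $G_0=0$, and add the inequality $\ip{G_K}{y_K-x_t}-\frac\eta2\|G_K\|^2\le d_K/(2\eta)$. Dividing by $K$ and using the convexity of $r$, we get
\begin{align*}
&\frac1K\sum_k\psi_k-A_{i,t}(x_t)\le\frac\sigma2d_0+r(x_t)-r(\bar y)\\
&\quad=\frac{3\sigma}2d_0-\sigma\ip{m_{i,t-1}}{\bar y-x_t}-\sigma\|\bar y-x_{t-1}\|^2 ,
\end{align*}
where $d_0=\|x_t-x_{t-1}\|^2$. On the other hand, \eqref{eq:memory} gives
\begin{align*}
&\frac\sigma2\big(\|m_{i,t}\|^2-\|m_{i,t-1}\|^2\big)\\
&\quad\le\sigma\ip{m_{i,t-1}}{\bar y-x_t}+\sigma\|\bar y-x_{t-1}\|^2+\sigma d_0 .
\end{align*}
Adding the last two displays yields
\begin{align}\label{eq:client}
&\frac1K\sum_k\psi_k+\frac\sigma2\big(\|m_{i,t}\|^2-\|m_{i,t-1}\|^2\big)\nonumber\\
&\qquad\le A_{i,t}(x_t)+\frac{5\sigma}2\|x_t-x_{t-1}\|^2 .
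\end{align}
This holds for every realization, so it does not matter that $x_t$ depends on the samples of round $t$.

\emph{Step 3: the server.}
The weights \eqref{eq:lambda} sum to one. From $\lambda_{i,1}=1/N$ and $\lambda_{i,T+1}\le1$ we get
\begin{align*}
\sum_tA_{i,t}(x_t)\le\sum_tS_t(x_t)+\frac{\log N}\gamma .
\end{align*}
Since $S_t$ is convex, \eqref{eq:x} gives
\begin{align*}
&S_t(x_t)+\frac{5\sigma}2\|x_t-x_{t-1}\|^2\\
&\quad\le S_t(x^*)+\frac{5\sigma}2\big(\|x^*-x_{t-1}\|^2-\|x^*-x_t\|^2\big).
\end{align*}
We now restore the indices and write $\psi_{itk}$ and $y_{itk}=(\theta_{itk},\nu_{itk})$. Averaging \eqref{eq:client} over $t$ and using \eqref{eq:range}, we obtain
\begin{align*}
&\frac1M\sum_{t,k}\psi_{itk}+\frac{\sigma\|m_{i,T}\|^2}{2T}\\
&\qquad\le\frac1T\sum_tS_t(x^*)+\frac{25D^2}{\eta M}+\frac{\tau\log N}{aM}.
\end{align*}
By \eqref{eq:memory}, the average of the $y_{itk}$ over $t,k$ differs from the average of the $x_t$ by $m_{i,T}/T$. The function $F_i$ is convex and $1$-Lipschitz, so
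\begin{align*}
F_i(\bar\theta)\le\frac1M\sum_{t,k}F_i(\theta_{itk})+\frac{\|m_{i,T}\|}T .
\end{align*}
Finally, $\|m_{i,T}\|\le\frac\sigma2\|m_{i,T}\|^2+\frac{\eta K}2$. Combining these bounds with \eqref{eq:params} gives
\begin{align}\label{eq:path}
F(\bar\theta)&\le\frac1T\sum_tS_t(x^*)+26\Big(\frac DT+\delta\Big)\nonumber\\
&\quad+\max_i\frac1M\sum_{t,k}\big(F_i(\theta_{itk})-\psi_{itk}\big).
\end{align}

\emph{Step 4: the models at the optimum.}
Consider a local step of client $i$ at $y=(\theta,\nu)$ with sample $\zeta$. Put $u^*=(f(\theta^*,\zeta)-\nu^*)/\tau$. By \eqref{eq:oracle}, $\ip g{\theta^*-\theta}\le f(\theta^*,\zeta)-v$. Also $\|G\|^2\le1+2s^2$. Therefore
\begin{align*}
\Gamma&:=\psi+\ip G{x^*-y}+\tfrac\eta2\|G\|^2\\
&\le\nu^*+\tfrac\eta2+\tau\big[\varphi(u)+s(u^*-u)+\tfrac\eta\tau s^2\big].
\end{align*}
Since $F_i(\theta^*)\le F^*$, we have $u^*\le\log W_i(\theta^*)-\mu_0$. Apply Proposition~\ref{prop:upper} with $b=\eta/\tau$, conditionally on everything before $\zeta$ is drawn. It shows that $\exp(\frac a\tau(\Gamma-\nu^*-8\eta\kappa))$ has conditional mean at most one.

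The product of these factors over the $K$ local steps is $\exp(\gamma(A_{i,t}(x^*)-\nu^*-8\eta\kappa))$. The weights $\lambda_t$ are fixed before round $t$. Averaging with them shows that $\exp(\gamma(S_t(x^*)-\nu^*-8\eta\kappa))$ has mean at most one given the earlier rounds. Multiplying over $t$, we conclude that
\begin{align}\label{eq:Z0}
\frac1T\sum_tS_t(x^*)=\nu^*+8\eta\kappa+\frac{\tau Z_0}{aM},\quad \EE e^{Z_0}\le1 .
\end{align}

\emph{Step 5: the observed values.}
At the same local step, let $\mu=(F_i(\theta)-\omega-\nu)/\tau$. This number is determined before $\zeta$ is drawn. By \eqref{eq:oracle}, $u\ge\mu+\log W_i(\theta)$. Since $\varphi$ is increasing, Proposition~\ref{prop:lower} gives
\begin{align*}
F_i(\theta)-\psi\le\omega+\tau U_1+30\kappa D\,bU_2,\quad b=\frac{\tau(\mu-1)_+}{30\kappa D}.
\end{align*}
By \eqref{eq:range}, $0\le b\le1/(5\kappa)$. Define
\begin{align*}
Z_1&=\max_i\sum_{t,k}(aU_{1,itk}-9a^2\kappa),\\
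Z_2&=\max_i\sum_{t,k}b_{itk}U_{2,itk}.
\end{align*}
For each $i$, the exponential of either sum has mean at most one, by Proposition~\ref{prop:lower} and iterated conditioning. Hence $\EE e^{Z_1}\le N$ and $\EE e^{Z_2}\le N$. The last term of \eqref{eq:path} is at most
\begin{align}\label{eq:Z12}
\omega+9\tau a\kappa+\frac{\tau Z_1}{aM}+\frac{30\kappa DZ_2}M .
\end{align}

\emph{Step 6: conclusion.}
Insert \eqref{eq:Z0} and \eqref{eq:Z12} into \eqref{eq:path} and use \eqref{eq:params}:
\begin{align*}
F(\bar\theta)-F^*&\le\omega+\frac{26D}T+59\delta\\
&\quad+\frac{\tau(Z_0+Z_1)}{aM}+\frac{30\kappa DZ_2}M .
\end{align*}
If $Z_0,Z_1,Z_2\le\ell$, the right side is at most $\omega+61\Err$. By Markov's inequality, each $Z_j$ exceeds $\ell$ with probability at most $Ne^{-\ell}=p/4$. With \eqref{eq:fail}, this proves the high-probability bound.

By Jensen's inequality, $\EE Z_j\le\log N\le\ell$. The expected error given \eqref{eq:init} is thus at most $\omega+61\Err$. By \eqref{eq:fail}, the failure of \eqref{eq:init} adds at most $\Err$ to the expectation. \hfill$\square$

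\subsection{Proof of Corollary~\ref{cor:H}}

The map $\Phi(v)=\tau\log(e^{v/\tau}+e^{B_1/\tau})$ is convex, increasing and $1$-Lipschitz. Hence $\Phi\circ f$ satisfies Assumption~\ref{as:convex}. With $(v,g)$ from Lemma~\ref{lem:oracle}, the pair $(\Phi(v),\Phi'(v)g)$ satisfies \eqref{eq:oracle} for $\Phi\circ f$ with $\omega=L_\xi\epsilon^2/2$.

Since $f\le B_1$, we have $e^{\Phi(f)/\tau}\in[e^{B_1/\tau},2e^{B_1/\tau}]$. The new weights are at most $2$, so $\chi\equiv2$ is valid. The new objective $\tilde F$ satisfies $e^{\tilde F/\tau}=H+e^{B_1/\tau}\le2e^{B_1/\tau}$. It is therefore minimized at $\theta^*$, and
\begin{align*}
H(\bar\theta)-H(\theta^*)\le\frac{2e^{B_1/\tau}}\tau\big(\tilde F(\bar\theta)-\tilde F(\theta^*)\big).
\end{align*}
Apply Theorem~\ref{thm:upper} and note that $\ell/M\le M^{-1/2}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Realizing a finite list of losses.}
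Let $f_1,\dots,f_n$ be differentiable, convex and $1$-Lipschitz. For $R>0$, take $\Xi=\{\xi\in\mathbb R^n_+:\sum_j\xi_j=R\}$ and
\begin{align*}
L(\theta,\xi)=\frac1R\sum_j\xi_jf_j(\theta),\quad c(\xi,\zeta)=\frac12\|\xi-\zeta\|^2 .
\end{align*}
The original assumptions hold. At the $j$th vertex $\zeta_j$ of $\Xi$,
\begin{align*}
0\le f(\theta,\zeta_j)-f_j(\theta)\le\frac{\sum_{j'}f_{j'}(\theta)^2}{2\rho R^2}.
\end{align*}
As $R\to\infty$, the objective converges uniformly to the one defined by the losses $f_j$. The truncated moments change by a factor $1+o(1)$, uniformly in $\theta$ and $b$. If $\omega>0$, then $(f_j(\theta),\nabla f_j(\theta))$ is a valid oracle answer for large $R$. In (i) and (iii) we may thus specify the losses directly, provided that Assumption~\ref{as:tail} holds with a constant factor to spare. Clients that are not mentioned have the constant loss $-\tau$ and never attain the maximum. In this proof, $\theta_j$ denotes the $j$th coordinate of $\theta$.

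\emph{Proof of (i).}
Let $V=(D/\tau+\sqrt\ell)^2$. Here $a\kappa=\delta/\tau$, so $Ma^2\kappa=V$. Choose
\begin{align*}
\frac{\min\{D,\delta\}}{200\tau}\le\pi_0\le\frac{\min\{D,\delta\}}{100\tau}
\end{align*}
such that $p_0=a\pi_0$ is rational. All distributions below are then empirical distributions of finite datasets. We have $\pi_0\le a\kappa/100$ and $Mp_0\le V/100$.

In both constructions below, a sample is \emph{rare} with probability at most $2p_0$. Its weight is at most $1.01/a$ if it is rare, and at most $1.01$ otherwise. The monotonicity properties of $\chi$ give $a\chi(a)\min\{1/a,1/b\}\le\chi(b)$. Hence
\begin{align*}
\EE\big[W\min\{W,\tfrac1b\}\big]&\le1.03\big(1+2\pi_0\min\{\tfrac1a,\tfrac1b\}\big)\\
&\le1.03\big(1+\chi(b)/50\big)\le0.6\chi(b),
\end{align*}
as required. In each construction the list of losses is fixed and only the distributions vary. It suffices to show that the expected error is at least $\tau\pi_0/40$ on average over the instances.

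\emph{Case 1: $D\ge\tau\sqrt\ell$.}
Let $d=\lceil D^2/(4\tau^2)\rceil$, $r_0=D/(2\sqrt d)$ and $\Theta=[-r_0,r_0]^d$. Then $V\le16d$, and $r_0\in[\tau/2,\tau]$ because $\ell>2$. Draw $\varsigma$ uniformly from $\{\pm1\}^d$. Client~1 has loss $0$ with probability $1-p_0$. For each $j$, with probability $p_0/d$, it has the rare loss $\tau\log(1/a)-r_0-\varsigma_j\theta_j$. Thus
\begin{align*}
H(\theta)=1-p_0+\frac{\pi_0}d\sum_je^{-(r_0+\varsigma_j\theta_j)/\tau}\le2 .
\end{align*}
With probability at least $1-Mp_0/d\ge1/2$, no sample involves coordinate $j$. Given this event, the output is independent of $\varsigma_j$. So $\varsigma_j\bar\theta_j\le0$ with probability at least $1/4$. In that case the $j$th exponential exceeds its minimum by at least $e^{-r_0/\tau}-e^{-2r_0/\tau}\ge1/5$. Therefore $\EE[H(\bar\theta)-H(\theta^*)]\ge\pi_0/20$. Since $H\le2$, we get $\EE[F(\bar\theta)-F^*]\ge\tau\pi_0/40$.

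\emph{Case 2: $D<\tau\sqrt\ell$.}
Let $d=\lfloor N/2\rfloor$ and let $\Theta$ be the centered ball of radius $D/2$ in $\mathbb R^d$. Then $V\le4\ell\le16\log(2d)$. Draw $\varsigma$ uniformly from the $2d$ signed coordinate vectors. Label $2d$ of the clients by $(j,\pm)$. Client $(j,\pm)$ has loss $\mp\theta_j$, which is increased by $\tau\log(1/a)$ on a rare event of probability $(1\pm\varsigma_j)p_0$. With $\pi_1=(1-a)\pi_0$,
\begin{align*}
F_{j,\pm}(\theta)=\tau\log\big(1+(1\pm\varsigma_j)\pi_1\big)\mp\theta_j .
\end{align*}
Let $\Delta=\tau\log\frac{1+2\pi_1}{1+\pi_1}\in[\tau\pi_0/2,\tau\pi_0]$. The point $\Delta\varsigma$ lies in $\Theta$ and shows that $F^*\le\tau\log(1+\pi_1)$. An output with error below $\Delta/2$ must therefore satisfy $\ip\varsigma{\bar\theta}>\Delta/2$ and $|\bar\theta_j|<\Delta/2$ whenever $\varsigma_j=0$. Call this event $E_\varsigma$. These $2d$ events are disjoint.

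Let $\PP_\varsigma$ be the law of all samples and of the algorithm's randomness, and let $\PP_0$ be this law for $\varsigma=0$. The two laws differ at two clients only, and
\begin{align*}
\EE_{\PP_0}\Big[\Big(\frac{d\PP_\varsigma}{d\PP_0}\Big)^2\Big]=(1-p_0)^{-2M}\le e^{3V/100}\le\sqrt{2d}.
\end{align*}
Two applications of the Cauchy--Schwarz inequality give
\begin{align*}
\frac1{2d}\sum_\varsigma\PP_\varsigma(E_\varsigma)\le\frac{(2d)^{1/4}}{2d}\sum_\varsigma\sqrt{\PP_0(E_\varsigma)}\le(2d)^{-1/4}.
\end{align*}
This is less than $0.85$, so the expected error is at least $0.15\Delta/2\ge\tau\pi_0/40$.

\emph{Proof of (ii).}
Let $\omega'=\min\{\omega,D/2\}$ and $\epsilon=\sqrt{2\omega'/\rho}$. Take $\Theta=[-D/2,D/2]$ and $\Xi=[0,\epsilon]$ with the quadratic cost, and give every client the single point $\zeta=0$. The two losses
\begin{align*}
L_\pm(\theta,\xi)=\rho\epsilon\xi\,(\tfrac12\pm\theta/D)
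\end{align*}
are $1$-Lipschitz in $\theta$. They give $F_\pm(\theta)=\omega'(\frac12\pm\theta/D)^2\in[0,\omega']$. In both instances, the point $\xi=0$ yields the valid answer $(v,g)=(0,0)$ to every query, so the output has the same law. Both minima are $0$, whereas $F_++F_-\ge\omega'/2$. One of the instances thus has expected error at least $\omega'/4$.

\emph{Proof of (iii).}
We split a chain between two clients, as in \cite{arjevani}. Let $d=T+1$, let $\Theta$ be the centered ball of radius $D/2$ in $\mathbb R^d$, and put $r_0=D/(2\sqrt d)$. Write $z_1=\theta_1-r_0$ and $z_j=\theta_j-\theta_{j-1}$ for $2\le j\le d$. Client $i\in\{1,2\}$ has the single loss
\begin{align*}
f_i(\theta)=\frac12\Big(\frac{D^2}{64d^2}+\sum_{j\equiv i\ ({\rm mod}\ 2)}z_j^2\Big)^{1/2},
\end{align*}
which is differentiable, convex and $1$-Lipschitz. All weights equal one. The point $(r_0,\dots,r_0)$ shows that $F^*\le D/(16d)$.

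Suppose that only coordinates $1,\dots,j$ are visible when a round begins. The client that owns $z_{j+1}$ can reveal coordinate $j+1$. It cannot go further, since $z_{j+2}$ belongs to the other client, who reveals nothing beyond coordinate $j$ in this round. After $T$ rounds, therefore, $\bar\theta_d=0$. Then $\sum_jz_j=-r_0$, so $\sum_jz_j^2\ge r_0^2/d$ and $F(\bar\theta)\ge D/(4\sqrt2\,d)$. The error is at least $D/(9d)\ge D/(18T)$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{mcmahan}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y~Arcas.
Communication-efficient learning of deep networks from decentralized data.
In \emph{AISTATS}, 2017.

\bibitem{source}
Z.~Wang, X.~Yi, X.~Konti, M.~M. Zavlanos, and K.~H. Johansson.
Distributionally robust federated learning with outlier resilience.
arXiv:2509.24462, 2025.

\bibitem{uot}
Z.~Wang, Y.~Shen, M.~M. Zavlanos, and K.~H. Johansson.
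Outlier-robust distributionally robust optimization via unbalanced optimal transport.
In \emph{NeurIPS}, 2024.

\bibitem{mohri}
M.~Mohri, G.~Sivek, and A.~T. Suresh.
Agnostic federated learning.
In \emph{ICML}, 2019.

\bibitem{deng}
Y.~Deng, M.~M. Kamani, and M.~Mahdavi.
Distributionally robust federated averaging.
In \emph{NeurIPS}, 2020.

\bibitem{liu}
Y.~Liu, Z.~Li, P.~You, and A.~Cherukuri.
Communication-efficient distributionally robust federated averaging with multi-source data.
arXiv:2611.20060, 2026.

\bibitem{luo}
Z.~Luo, A.~Upadhyay, S.~B. Moon, and A.~Hashemi.
First-order softmax weighted switching gradient method for distributed stochastic minimax optimization with stochastic constraints.
arXiv:2603.05774, 2026.

\bibitem{lanzhang}
G.~Lan and Z.~Zhang.
Optimal methods for convex risk averse distributed optimization.
arXiv:2203.05117, 2022.

\bibitem{sliding}
G.~Lan, S.~Lee, and Y.~Zhou.
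Communication-efficient algorithms for decentralized and stochastic optimization.
\emph{Mathematical Programming}, 180, 2020.

\bibitem{levy}
D.~Levy, Y.~Carmon, J.~C. Duchi, and A.~Sidford.
Large-scale methods for distributionally robust optimization.
In \emph{NeurIPS}, 2020.

\bibitem{gladin}
E.~Gladin, A.~Kroshnin, J.-J. Zhu, and P.~Dvurechensky.
Improved stochastic optimization of LogSumExp.
arXiv:2509.24894, 2025.

\bibitem{wei}
X.~Wei, L.~Zhou, B.~Wang, C.-J. Lin, and T.~Yang.
A geometry-aware efficient algorithm for compositional entropic risk minimization.
arXiv:2602.02877, 2026.

\bibitem{iash}
E.~Iashchinskaia and E.~Gladin.
Scalable Cox regression via grouped risk sets and sharper LogSumExp rates.
arXiv:2609.40120, 2026.

\bibitem{catoni}
O.~Catoni.
Challenging the empirical mean and empirical variance: a deviation study.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48(4), 2012.

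\bibitem{betting}
I.~Waudby-Smith and A.~Ramdas.
Estimating means of bounded random variables by betting.
\emph{Journal of the Royal Statistical Society, Series B}, 86(1), 2024.

\bibitem{njls}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming.
\emph{SIAM Journal on Optimization}, 19(4), 2009.

\bibitem{cd}
S.~Chatterjee and P.~Diaconis.
The sample size required in importance sampling.
\emph{Annals of Applied Probability}, 28(2), 2018.

\bibitem{carmon}
Y.~Carmon and D.~Hausler.
Distributionally robust optimization via ball oracle acceleration.
arXiv:2203.13225, 2022.

\bibitem{bental}
A.~Ben-Tal and M.~Teboulle.
Expected utility, penalty functions, and duality in stochastic nonlinear programming.
\emph{Management Science}, 32(11), 1986.

\bibitem{ny}
A.~Nemirovski and D.~Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
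Wiley, 1983.

\bibitem{arjevani}
Y.~Arjevani and O.~Shamir.
Communication complexity of distributed convex learning and optimization.
In \emph{NeurIPS}, 2015.

\end{thebibliography}

\end{document}
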